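# PROJECTION ALGORITHMS FOR OPTICAL PHASE RETRIEVAL CAN CLUSTER ON A COPY OF ANY CONTINUUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of a function in $L^2(\mathbb R^2)$ from its modulus and the modulus of its Fourier transform. In finite dimensions, a Gerchberg–Saxton sequence whose error tends to zero is known to converge. We show that this fails in $L^2$, even up to constant phase, and we determine the topological types of the cluster sets that occur. We construct one pair of noise-free Schwartz amplitudes such that, for every nonempty compact connected metric space $K$, some starting point produces iterates whose error tends to zero and whose cluster set is homeomorphic to $K$. All projections along the way are single-valued, and the starting point can be taken arbitrarily close to a fixed solution. The same data work for steepest descent on the squared set distance error, and for other weighted projection methods, provided there is no over-relaxation and both constraints are used regularly. No other spaces occur as cluster sets when the error tends to zero. Our amplitudes have unbounded support, and we show that this is necessary.

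**Key words.** phase retrieval, Gerchberg–Saxton algorithm, least squares, nonconvex projections, cluster points

**AMS subject classifications.** 78A45, 49J52, 65K10, 90C26

## 1. Introduction.

Phase retrieval asks for a complex field whose amplitude has been measured in several planes. In the classical arrangement of Gerchberg and Saxton [6] there are two planes, related by the Fourier transform $\hat u(\xi)=\int u(x)e^{-2\pi i x\cdot\xi}dx$. Given nonnegative amplitudes $\psi_0,\psi_1\in L^2=L^2[\mathbb R^2,\mathbb C]$, one seeks a common point of

$$
\mathbb Q_0=\{u\in L^2: |u|=\psi_0\text{ a.e.}\},\qquad \mathbb Q_1=\{u\in L^2:|\hat u|=\psi_1\text{ a.e.}\}. \tag{1}
$$

Progress is measured by the squared set distance error

$$
J(u)=\frac{\beta_0}{2}\operatorname{dist}^2(u;\mathbb Q_0)+\frac{\beta_1}{2}\operatorname{dist}^2(u;\mathbb Q_1),\qquad \beta_0,\beta_1>0. \tag{2}
$$

The standard projection algorithms combine the projections $\Pi_{\mathbb Q_m}$ according to

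$$
u^{\nu+1}\in(1-\lambda_0^\nu-\lambda_1^\nu)u^\nu+\lambda_0^\nu\Pi_{\mathbb Q_0}(u^\nu)+\lambda_1^\nu\Pi_{\mathbb Q_1}(u^\nu). \tag{3}
$$

Burke and Luke [4] expressed the subdifferential of $J$ through the projections, and so interpreted iterations of this form as subgradient descent. Our question is whether this interpretation can be strengthened to a convergence theorem in $L^2$. They remark that nonconvexity precludes general convergence results [4, section 3], but give no divergent example.

In finite dimensions, descent does lead to convergence. Attouch, Bolte, and Svaiter [1] treated descent methods for semialgebraic problems by means of the Kurdyka–Łojasiewicz inequality. Noll and Rondepierre [12] proved that a discrete Gerchberg–Saxton sequence converges to a solution once it comes close enough to one, and Noll [11] extended the theory to inconsistent problems.

For general sets, Combettes and Trussell [5] gave conditions under which successive projections either converge or cluster on a nondegenerate continuum. Bauschke and Noll [3] realized the second alternative with two specially built planar sets, the continuum being a circle. The closest result to ours is Noll's divergent two-pixel error reduction sequence [11, section 10]. There one constraint is a Fourier magnitude set, while the other is a prior information set designed to be pathological. We know of no earlier divergent example in which both constraints are the amplitude sets (1).

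We show that the sets (1) allow every kind of clustering that compactness and connectedness permit. Call a nonempty compact connected metric space a *continuum*. If the parameters in (3) are bounded and $J(u^\nu)\to0$, then the cluster set is a continuum of solutions (Proposition 3.2). Conversely, one pair of Schwartz amplitudes realizes every continuum, up to homeomorphism, for every parameter sequence that is admissible in the sense of section 2.1 (Theorem 3.1). The starting point depends on the continuum and on the parameters. We make no claim about typical starting points.

The mechanism is as follows. Our problem has circles of solutions, each consisting of a strong wave accompanied by infinitely many weak sidebands. A sideband started near a saddle of the error stays there for a long time. While it does, it pushes the whole field along the circle, in a direction determined by the parity of its index. It then falls to its correct value and stops pushing. Using ever weaker sidebands, we can steer the iterates indefinitely while the error tends to zero.

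In section 2 we construct the data and reduce (3) exactly to an iteration on sequences. In section 3 we state the main result, study one sideband in section 3.2, and pass to the full system in sections 3.3 and 3.4. The proof is completed in section 3.5. The final section treats bounded apertures.

## 2. Geometric setting.

**2.1. Projections.** Put $\operatorname{sgn}\zeta=\zeta/|\zeta|$ for $\zeta\ne0$, and $\operatorname{sgn}0=1$. The projections onto the sets (1) are computed pointwise [10, Theorem 4.2 and Corollary 4.3]. If $u\neq0$ a.e. on $\{\psi_0>0\}$, then $\Pi_{\mathbb Q_0}(u)$ is the single point $\psi_0\operatorname{sgn}u$. If $\hat u\ne0$ a.e. on $\{\psi_1>0\}$, then $\Pi_{\mathbb Q_1}(u)$ is the single point with Fourier transform $\psi_1\operatorname{sgn}\hat u$.

DEFINITION 2.1 (admissible schedules). *Let $L$ be a positive integer. A schedule $(\lambda_0^\nu,\lambda_1^\nu)_{\nu\ge0}$ is $L$-admissible if $\lambda_m^\nu\ge0$, $\lambda_0^\nu+\lambda_1^\nu\le1$, and, for each $m\in\{0,1\}$, any $L$ consecutive indices include one with $\lambda_m^\nu\ge1/L$. It is admissible if it is $L$-admissible for some $L$.*

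This is a form of intermittent control, as studied for convex sets in [2]. Alternating between $(1,0)$ and $(0,1)$ gives the Gerchberg–Saxton algorithm. The constant schedule $\lambda_m^\nu=\lambda\beta_m$, with $0<\lambda\le1/(\beta_0+\beta_1)$, gives steepest descent for $J$ and includes averaged projections.

**2.2. A model on pairs of sequences.** Let $\mathcal H$ be the real Hilbert space of pairs $z=(y,d)$ of *even* sequences in $\ell^2(\mathbb Z,\mathbb C)$. We call $z_j=(y_j,d_j)$ the $j$th *column*. Capital letters denote Fourier series, as in $Y(t)=\sum_jy_je^{-2\pi ijt}$. Set

$$
Z_1=Y+\sqrt2\,D,\qquad Z_2=Y-D/\sqrt2 .
$$

Then

$$
Y=\tfrac13Z_1+\tfrac23Z_2,\quad Y^2+D^2=\tfrac13Z_1^2+\tfrac23Z_2^2,\quad |Y|^2+|D|^2=\tfrac13|Z_1|^2+\tfrac23|Z_2|^2. \tag{4}
$$

For $0<\delta\le1$ define

$$
v_j=2^{-|j|}(1+|j|)^{-2},\qquad \delta_j=\delta v_j,\qquad p_0=1,\qquad p_j=i\delta_j\quad(j\ne0). \tag{5}
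$$

The series $P$ is smooth and has real part $1$. We identify $p$ with $(p,0)\in\mathcal H$.

Define $\Pi_0z=(y',d')$ by

$$
y_j'\pm i^j\overline{d_j'}=|p_j|\operatorname{sgn}\big(y_j\pm i^j\overline{d_j}\big)\qquad\text{for both signs and all }j. \tag{6}
$$

Define $\Pi_1z$ as the pair whose functions $Z_k'$ are

$$
Z_k'=|P|\operatorname{sgn}Z_k,\qquad k=1,2. \tag{7}
$$

Replacing $j$ by $-j$ at most exchanges the two equations in (6), and $|P|$ is even. Thus both maps take $\mathcal H$ into itself. Their values have norm $\|p\|$, and they fix $e^{i\alpha}p$ for every real $\alpha$.

Call $z$ *nondegenerate* if the arguments of $\operatorname{sgn}$ in (6) are nonzero and those in (7) are nonzero a.e. By dominated convergence, $\Pi_0$ and $\Pi_1$ are continuous at every nondegenerate point. An *orbit* is a sequence satisfying

$$
z^{\nu+1}=(1-\lambda_0^\nu-\lambda_1^\nu)z^\nu+\lambda_0^\nu\Pi_0z^\nu+\lambda_1^\nu\Pi_1z^\nu. \tag{8}
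$$

**2.3. Application to phase retrieval: The data.** We place countably many independent copies of the model in $L^2$. The tool is the classical embedding of a discrete Fourier transform by combs of narrow pulses; see, e.g., [7]. Large families of functions sharing both moduli are also well known [8, 9]. What we need in addition is that the embedding respect the projections.

Fix a nonzero $\varphi\in C_c^\infty(-\frac12,\frac12)$ with $\varphi\ge0$ and $\hat\varphi\ge0$. Let $\theta_1,\theta_2,\dots$ be translates of dilates of $\varphi$ with pairwise disjoint supports in $(0,\frac16)$. For $z\in\mathcal H$ and $j,n\in\mathbb Z$, put

$$
q_{j,n}(z)=\begin{cases}\sqrt2\,\big(y_j-(-1)^ni^j\overline{d_j}\big)&\text{if }3\mid n,\\ d_j+(-1)^ni^j\overline{y_j}&\text{otherwise.}\end{cases}
$$

With constants $\omega_l>0$ to be chosen, define bounded real-linear maps $E_l:\mathcal H\to L^2$ by

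$$
(E_lz)(x)=\omega_l\sum_{j,n}q_{j,n}(z)\,\hat\theta_l(-n)\,\varphi(x_1-j)\,\theta_l(x_2-n). \tag{9}
$$

The coefficient $q_{j,n}$ has period $6$ in $n$. Expand it in the characters $e^{2\pi ink/6}$ and use Poisson's formula $\sum_n\hat\theta_l(-n)e^{-2\pi int}=\sum_n\theta_l(t+n)$. This gives

$$
\widehat{E_lz}(\xi)=\omega_l\,\hat\varphi(\xi_1)\hat\theta_l(\xi_2)\sum_{k\in\mathbb Z}R_k(\xi_1)\,\theta_l(\xi_2-k/6), \tag{10}
$$

where $R_k$ has period $6$ in $k$ and, because $z$ is even,

$$
R_0=\tfrac{\sqrt2}3Z_1,\quad R_{\pm2}=\tfrac{\sqrt2}3Z_2,\quad R_{\pm1}(t)=-\tfrac13\overline{Z_1(t-\tfrac14)},\quad R_3(t)=\tfrac23\overline{Z_2(t-\tfrac14)}.
$$

The terms in (9) have disjoint supports, also for different $l$, and so do the terms in (10). In particular, (10) shows that $E_l$ is injective.

In the $l$th copy, or *block*, we take $\delta=1/l$ and write $p^{[l]}$ for the sequence (5). Set $\alpha_*=\pi/8$ and

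$$
u_*=\sum_{l\ge1}E_l\big(e^{i\alpha_*}p^{[l]}\big),\qquad\psi_0=|u_*|,\qquad\psi_1=|\hat u_*|. \tag{11}
$$

Each summand is a Schwartz function. So are its modulus and the modulus of its transform, since $|\hat\theta_l|$ is Schwartz and $|P|$ is smooth and periodic. Choose the $\omega_l$ so small that the series for $u_*$, $\psi_0$, and $\psi_1$ converge in the Schwartz space and $\sum_l\|E_l\|\le1$. In particular, the amplitudes belong to the data class $\mathbb U$ of [4].

LEMMA 2.2 (exact reduction). *For the data (11), every sum $\sum_lE_l(e^{i\alpha_l}p^{[l]})$ with $\alpha_l\in\mathbb R$ lies in $\mathbb Q_0\cap\mathbb Q_1$. If $(z^{[l]})_{l\ge1}$ is a bounded sequence of nondegenerate points of $\mathcal H$, then*

$$
\Pi_{\mathbb Q_m}\Big(\sum_lE_lz^{[l]}\Big)=\Big\{\sum_lE_l\Pi_mz^{[l]}\Big\},\qquad m=0,1,
$$

*where $\Pi_m$ is formed with $\delta=1/l$ in block $l$.*

*Proof.* For $\sigma=\pm1$ we have $d_j+\sigma i^j\overline{y_j}=\sigma i^j\,\overline{(y_j+\sigma i^j\overline{d_j})}$. Hence each term of (9) is a function independent of $z$ multiplied by one of the numbers $y_j\pm i^j\overline{d_j}$ or by its conjugate. For $z=e^{i\alpha}p$ these numbers have modulus $|p_j|$. Pointwise projection onto $\mathbb Q_0$ therefore performs exactly the replacement (6). In the same way, (10) shows that projection onto $\mathbb Q_1$ performs (7). Nondegeneracy makes both projections single-valued. ∎

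## 3. Asymptotic analysis.

**3.1. Minimizing sequences.** Cluster points are understood in the norm of $L^2$. Our main result is the following.

THEOREM 3.1 (prescribed cluster sets). *Let $u_*,\psi_0,\psi_1$ be the Schwartz functions (11). For every admissible schedule, every continuum $K$, and every $\epsilon>0$, there is $u^0\in L^2$ with $\|u^0-u_*\|<\epsilon$ such that*

(i) *both projections are single-valued at every iterate of (3), so that $u^0$ determines the sequence;*

(ii) *$J(u^\nu)\to0$;*

(iii) *the cluster set of $(u^\nu)$ is a subset of $\mathbb Q_0\cap\mathbb Q_1$ homeomorphic to $K$, and no two distinct cluster points differ by a constant phase factor.*

The proof is given at the end of this section. We first record the easy converse, which is the dichotomy of [5] in the present setting.

PROPOSITION 3.2 (cluster sets are continua). *Let $\psi_0,\psi_1\in L^2$ be nonnegative. If $(u^\nu)$ satisfies (3) with bounded parameters and $J(u^\nu)\to0$, then it is relatively compact, and its cluster set is a continuum in $\mathbb Q_0\cap\mathbb Q_1$.*

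*Proof.* We have $|u^\nu|\to\psi_0$ and $|\widehat{u^\nu}|\to\psi_1$ in $L^2$. A bounded subset of $L^2$ is relatively compact if its members and their Fourier transforms have uniformly small tails [14], so the sequence is relatively compact. Its cluster points satisfy $J=0$. Moreover,

$$
\|u^{\nu+1}-u^\nu\|\le\sum_m|\lambda_m^\nu|\operatorname{dist}(u^\nu;\mathbb Q_m)\to0 .
$$

If the cluster set split into two disjoint nonempty compact sets, the sequence would cross the gap between them infinitely often in vanishing steps. This would produce a cluster point outside both. ∎

For the rest of section 3, fix an $L$-admissible schedule. Constants denoted by $C$ or implied by $O(\cdot)$ depend only on $L$.

**3.2. Finite-dimensional analysis.** Put $c=\cos\alpha_*$, $s=\sin\alpha_*$, $\mathbf e=(c,s)$, $\mathbf f=(s,c)$, and $\mathbf 1=(1,1)$. Note that $c^2-s^2=1/\sqrt2$ and $s(c+s)=1/2$. Vector inequalities are componentwise.

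For $w=(a,b)\in\mathbb R^2\times\mathbb R^2$, let $\Phi_0(w)$ be obtained by normalizing each pair $(a_k,b_k)$, $k=1,2$, to unit length. Define

$$
\Phi_1(w)=\big((\mathbf e\cdot a)\mathbf e,\ (\mathbf f\cdot b)\mathbf f\big),\qquad \Phi^\nu=(1-\lambda_0^\nu-\lambda_1^\nu)\mathcal I+\lambda_0^\nu\Phi_0+\lambda_1^\nu\Phi_1,
$$

where $\mathcal I$ is the identity. These maps will describe one sideband. They commute with $(a,b)\mapsto(a,-b)$, fix $w_\pm=(\mathbf e,\pm\mathbf f)$, and satisfy $|\Phi^\nu(w)|\le\max\{|w|,\sqrt2\}$.

The derivative $\Theta$ of $\Phi_0$ at $w_+$ is the orthogonal projection onto the plane of vectors

$$
\big((-st_1,-ct_2),\,(ct_1,st_2)\big),\qquad t_1,t_2\in\mathbb R. \tag{12}
$$

Let $\mathbf n=((-s,c),(c,-s))$, and let $\Gamma$ be the orthogonal projection onto $\mathbf n^\perp$.

LEMMA 3.3 (adapted norms). *Let $A^\nu$ be either of the two families*

$$
(1-\lambda_0^\nu-\lambda_1^\nu)\mathcal I+\lambda_0^\nu\Theta+\lambda_1^\nu\Phi_1,\qquad \big[(1-\lambda_0^\nu-\lambda_1^\nu)\mathcal I+\lambda_0^\nu\Theta+\lambda_1^\nu(\mathcal I-\Phi_1)\big]\Gamma .
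$$

*There are $\vartheta<1$, depending only on $L$, and norms with $|\cdot|\le|\cdot|_\nu\le C|\cdot|$ such that $|A^\nu h|_{\nu+1}\le\vartheta|h|_\nu$.*

*Proof.* The vector (12) lies in the range of $\Phi_1$ only if $s^2t_1=c^2t_2$ and $c^2t_1=s^2t_2$, that is, only if it is zero. It lies in the range of $\mathcal I-\Phi_1$ exactly when $t_1+t_2=0$, that is, when it is a multiple of $\mathbf n$. After restriction to $\mathbf n^\perp$ in the second case, $A^\nu$ is thus a convex combination of the identity and two orthogonal projections whose ranges meet trivially.

Such a combination preserves the length of $h$ only if every projection with positive weight fixes $h$. Hence a product of $L$ consecutive factors has norm less than $1$. By compactness of the set of parameters, this norm is at most $\vartheta^L$ for some $\vartheta\in(0,1)$. Take $|h|_\nu=\sup_{k\ge0}\vartheta^{-k}|A^{\nu+k-1}\cdots A^\nu h|$. ∎

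LEMMA 3.4 (attraction). *The set $\mathcal P=\{a>0,\ b\ge0,\ b\ne0\}$ is invariant under every $\Phi^\nu$. Sequences $w^{\nu+1}=\Phi^\nu(w^\nu)$ starting in $\mathcal P$ converge to $w_+$, uniformly over compact sets of starting points and over $L$-admissible schedules.*

*Proof.* The convex sets $\mathcal P$ and $\{a>0,\ b>0\}$ are invariant under $\Phi_0$ and $\Phi_1$, and $\Phi_1$ maps the first into the second. To prove convergence we may therefore assume $b>0$. Introduce the slopes

$$
\sigma_0=\frac{\mathbf f\cdot b}{\mathbf e\cdot a},\qquad\sigma_k=\frac{\mathbf e_kb_k}{\mathbf f_ka_k}\quad(k=1,2).
$$

The map $\Phi_1$ makes all three slopes equal to $\sigma_0$. The map $\Phi_0$ preserves $\sigma_1,\sigma_2$ and replaces $\sigma_0$ by

$$
G(\sigma_1,\sigma_2)=\frac{s^2\sigma_1/\ell_1+c^2\sigma_2/\ell_2}{c^2/\ell_1+s^2/\ell_2},\qquad\ell_k=(\mathbf e_k^2+\mathbf f_k^2\sigma_k^2)^{1/2}.
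$$

This function increases in each argument. Also, $G(\sigma,\sigma)-\sigma$ has the sign of $\ell_1-\ell_2$, which is the sign of $1-\sigma$.

Write $a^\circ$ for the first component of $\Phi_0(w)$, and use primes for the next iterate. Then

$$
\sigma_0'=(1-t_0)\sigma_0+t_0G(\sigma_1,\sigma_2),\qquad\sigma_k'=(1-t_k)\sigma_k+t_k\sigma_0\quad(k=1,2),
$$

where $t_0=\lambda_0(\mathbf e\cdot a^\circ)/(\mathbf e\cdot a')$ and $t_k=\lambda_1\mathbf e_k(\mathbf e\cdot a)/a_k'$ lie in $[0,1]$. Consequently the slopes stay in any compact interval of $(0,\infty)$ containing $1$ and their initial values. It follows that $\mathbf e\cdot a^\circ$ is bounded away from zero. So is $\mathbf e\cdot a$, because $\mathbf e\cdot a'=(1-\lambda_0)\,\mathbf e\cdot a+\lambda_0\,\mathbf e\cdot a^\circ$. As the iterates are bounded, $\sum_\nu t_k^\nu=\infty$ for $k=0,1,2$.

Let $\underline\sigma=\liminf\sigma_0^\nu>0$. The second recursion gives $\liminf\sigma_k^\nu\ge\underline\sigma$. The first then gives $\underline\sigma\ge G(\underline\sigma,\underline\sigma)$, so $\underline\sigma\ge1$. The same argument for upper limits shows that all slopes tend to $1$. Thus $\Phi_0(w^\nu)\to w_+$, and $w^\nu\to w_+$ follows from

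$$
|w^{\nu+1}-w_+|\le(1-\lambda_0^\nu)|w^\nu-w_+|+\lambda_0^\nu|\Phi_0(w^\nu)-w_+| .
$$

By Lemma 3.3, convergence is uniformly geometric from an open neighborhood of $w_+$ that depends only on $L$. Being in that neighborhood at a given time is an open condition on the starting point and the schedule. The $L$-admissible schedules form a shift-invariant set that is compact in the product topology, so a finite covering gives uniformity. ∎

We next examine starting points near the plane $b=0$, allowing small errors at each step. A *$\gamma$-orbit* is a finite or infinite sequence with $|w^{\nu+1}-\Phi^\nu(w^\nu)|\le\gamma$. The push exerted by a sideband will be measured by

$$
\tau(w)=(\mathbf e\cdot a)(ca_2-sa_1)+(\mathbf f\cdot b)(cb_1-sb_2).
$$

LEMMA 3.5 (delayed exit). *Given $L$ and $0<\rho'\le1/8$, there are $\eta,\gamma>0$ and an integer $N_0$ with the following properties. Consider a $\gamma$-orbit with $w^0=(\mathbf 1,t\mathbf f)$, $|t|\le2\eta$, and define its exit time by $\nu_*=\inf\{\nu:|\mathbf f\cdot b^\nu|>\eta\}\le\infty$. Then $a^\nu>0$ and $|w^\nu|\le3$ throughout, and*

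(i) *for $\nu_1\le\nu_2\le\nu_*$,*

$$
\sum_{\nu=\nu_1}^{\nu_2-1}\lambda_1^\nu\tau(w^\nu)\ge\frac{\nu_2-\nu_1}{8L^3}-1;
$$

(ii) *if $\nu_*<\infty$ and $\pm\mathbf f\cdot b^{\nu_*}>0$, then $\pm\mathbf f\cdot b^\nu>0$ for $\nu\ge\nu_*$, and $|w^\nu-w_\pm|\le\rho'$ for $\nu\ge\nu_*+N_0$.*

According to the sign in (ii), we call the exit *positive* or *negative*.

*Proof.* We take $\eta$ small and $\gamma\le\eta^2$. Define

$$
\mu^0=1,\quad\mu^{\nu+1}=(1-\lambda_0^\nu-\lambda_1^\nu)\mu^\nu+\lambda_0^\nu,\qquad\tilde a^\nu=\mu^\nu\mathbf 1+(1-\mu^\nu)(c+s)\mathbf e .
$$

Then $\mu^\nu\in[0,1]$, $|\tilde a^\nu|\le\sqrt2$, and $\tilde a_1^\nu\ge1\ge\tilde a_2^\nu\ge\frac12$. Moreover,

$$
\tilde a^{\nu+1}=B^\nu\tilde a^\nu+\lambda_0^\nu\mathbf 1,\qquad B^\nu=(1-\lambda_0^\nu-\lambda_1^\nu)\mathcal I+\lambda_1^\nu\mathbf e\mathbf e^T,\qquad\|B^\nu\|\le1-\lambda_0^\nu .
$$

Let $M(b)=\min\{\mathbf f\cdot b^+,\mathbf f\cdot b^-\}$, where $b^\pm$ are the positive and negative parts of $b$. Note that $s|b|\le|\mathbf f\cdot b|+2M(b)$. We claim that

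$$
a^\nu=\tilde a^\nu+O(\eta^2),\qquad M(b^\nu)=O(\gamma)\qquad(\nu\le\nu_*). \tag{13}
$$

For small $\eta$ and $\nu<\nu_*$, (13) implies the crude bounds $a^\nu\ge\frac14\mathbf 1$ and $|b^\nu|\le8\eta$. By induction, it suffices to derive (13) at a given index from these crude bounds at all earlier indices.

At those indices the first component of $\Phi_0(w)$ is $\mathbf 1+O(\eta^2)$. Hence

$$
|a'-\tilde a'|\le(1-\lambda_0)|a-\tilde a|+O(\eta^2),
$$

and admissibility gives the first part of (13). Next,

$$
b_k'=\Delta_kb_k+\lambda_1(\mathbf f\cdot b)\mathbf f_k+O(\gamma),\qquad\Delta_k=1-\lambda_0-\lambda_1+\frac{\lambda_0}{|(a_k,b_k)|}\ge0 .
$$

If $\mathbf f\cdot b\ge0$, then $M(b)=\mathbf f\cdot b^-$, and the term $\lambda_1(\mathbf f\cdot b)\mathbf f_k$ can only decrease negative parts. The other case is symmetric. Thus $M(b')\le\max_k\Delta_k\,M(b)+O(\gamma)$.

Put $\tilde\Delta=1-\lambda_0-\lambda_1+\lambda_0/\tilde a_2$. Then $\Delta_k\le\tilde\Delta+O(\eta^2)$ and $\tilde a_2'=\tilde\Delta\tilde a_2+\lambda_1/2$. Since $\frac12\le\tilde a_2'\le1$, we obtain

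$$
\frac{M(b')}{\tilde a_2'}\le\Big(1-\frac{\lambda_1}2+O(\eta^2)\Big)\frac{M(b)}{\tilde a_2}+O(\gamma).
$$

As $M(b^0)=0$, admissibility gives the second part of (13) for small $\eta$.

(i) By (13), $\tau(w^\nu)=\mu^\nu/\sqrt2+O(\eta^2)$ for $\nu<\nu_*$. Among any $2L$ consecutive indices there are $\nu'<\nu''$ with $\lambda_0^{\nu'}\ge1/L$ and $\lambda_1^{\nu''}\ge1/L$. Then $\mu^{\nu'+1}\ge1/L$. Since $\mu^{\nu+1}\ge\mu^\nu-\lambda_1^\nu\mu^\nu$, either $\sum_{\nu'<\nu<\nu''}\lambda_1^\nu\mu^\nu\ge1/(2L)$ or $\mu^{\nu''}\ge1/(2L)$. In both cases the sum of $\lambda_1^\nu\mu^\nu$ over the $2L$ indices is at least $1/(2L^2)$. This proves (i) for small $\eta$, which we now fix.

(ii) By symmetry, consider a positive exit. We have $b^{\nu_*}=O(\eta)$, so (13) places $w^{\nu_*}$ within $O(\gamma)$ of the compact set

$$
\mathcal K=\{|w|\le2,\ a\ge\tfrac14\mathbf 1,\ b\ge0,\ \mathbf f\cdot b\ge\eta\}\subset\mathcal P .
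$$

This set contains the closed $\rho'$-ball about $w_+$. By Lemma 3.4 there is $N_0$ such that exact iterates from $\mathcal K$, under any $L$-admissible schedule, are within $\rho'/2$ of $w_+$ from step $N_0$ on. Their first $2N_0$ steps lie in a compact subset of $\mathcal P\cap\{|w|\le2\}$.

By uniform continuity, for small $\gamma$ a $\gamma$-orbit starting within $O(\gamma)$ of $\mathcal K$ satisfies $a>0$, $\mathbf f\cdot b>0$, and $|w|\le3$ for $2N_0$ steps. It is also within $\rho'$ of $w_+$ during steps $N_0,\dots,2N_0$. At step $N_0$ it lies in $\mathcal K$, so the argument repeats. ∎

**3.3. Infinite-dimensional analysis.** We return to the orbits (8), with $\delta$ sufficiently small in terms of $L$. Define the *angle* and the *deviation* of $z\in\mathcal H$ by

$$
\alpha=\arg\sum_jy_j\overline{p_j},\qquad h=z-e^{i\alpha}p,
$$

and put $I=(\alpha_*-\delta,\alpha_*+\delta)$.

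Identify $(y,d)\in\mathbb C^2$ with $(a,b)\in\mathbb R^2\times\mathbb R^2$ by

$$
y+d=a_1+ia_2,\qquad y-d=b_2+ib_1 .
$$

Then $y+\bar d=a_1+ib_1$ and $y-\bar d=b_2+ia_2$, so $\Phi_0$ normalizes the two numbers $y\pm\bar d$. The map $\Phi_1$ projects $y$ and $d$ onto the line $e^{i\alpha_*}\mathbb R$, and $\Lambda:=\mathcal I-\Phi_1$ acts on each of them by $\zeta\mapsto\frac12(\zeta-e^{i\pi/4}\bar\zeta)$. Furthermore,

$$
w_+=(e^{i\alpha_*},0),\qquad\mathbf n=(ie^{i\alpha_*},0),\qquad\tau(y,d)=\operatorname{Im}\big(e^{-i\pi/4}(y^2+d^2)\big).
$$

We also use the linear functional $\Psi(y,d)=2\operatorname{Im}(e^{-i\alpha_*}y)$, which vanishes on the range of $\Phi_1$.

For $j\ne0$, rescale column $j$ by the real-linear change of variables

$$
w_j=\frac{z_j}{i\delta_j}\quad(j\text{ even}),\qquad w_j=e^{i\pi/4}\,\overline{\Big(\frac{z_j}{i\delta_j}\Big)}\quad(j\text{ odd}). \tag{14}
$$

If $w_j=(y,d)$, then the two numbers $y_j\pm i^j\overline{d_j}$ are, in some order, $i\delta_j(y\pm\bar d)$ for even $j$ and $i\delta_je^{i\pi/4}\,\overline{(y\pm\bar d)}$ for odd $j$. Thus $\Pi_0$ acts as $\Phi_0$ in the coordinates (14). In these coordinates $\Lambda$ becomes $\Phi_1$, and the column $e^{i\alpha_*}p_j$ becomes $w_+$. On column $0$, the map $\Pi_0$ is $\Phi_0$ without rescaling.

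Call $z$ *controlled* if $\alpha\in I$, $|h_0|\le\delta$, and every $w_j=(a,b)$, $j\neq0$, satisfies $a>0$ and $|w_j|\le3$. For a controlled point, $|h_j|\le C\delta_j$ and $\|h\|\le C\delta$. In particular $Z_k=e^{i\alpha}+O(\delta)$ uniformly, and the point is nondegenerate.

LEMMA 3.6 (one step). *Let $z=z^\nu$ be controlled, and use primes for the next iterate.*

(i) *We have $\Pi_1z=e^{i\alpha}p+\Lambda h+r$, where $\Lambda$ acts on each column, $|r_j|\le C\delta\delta_j$, and $\|r\|\le C\delta\|h\|$. Consequently $w_j'=\Phi^\nu(w_j)+O(\delta)$ for all $j\ne0$.*

(ii) *We have $|\alpha'-\alpha|\le C\|h\|^2$. For each $j\ge1$,*

$$
\alpha'-\alpha=(-1)^j\delta_j^2\big[\lambda_1^\nu\tau(w_j)+\Psi(w_j')-\Psi(w_j)\big]+O\Big(\delta\delta_j^2+\sum_{k\ne\pm j}|h_k|^2\Big). \tag{15}
$$

*Proof.* (i) For a Fourier series $F$ with coefficients $f_j$, let $\|F\|_*=\sup_j|f_j|/v_j$. We have $\sum_kv_kv_{j-k}\le Cv_j$, because $|k|+|j-k|\ge|j|$ and one of the two summands is at least $|j|/2$. Hence $\|F_1F_2\|_*\le C\|F_1\|_*\|F_2\|_*$. This norm is complete, is invariant under conjugation, and dominates the uniform norm up to a constant. Both $P$ and $1/P$ are $1+O(\delta)$ in it.

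For $k=1,2$ put $H=Z_k-e^{i\alpha}P$ and $W=H/(e^{i\alpha}P)$. Then $\|H\|_*$ and $\|W\|_*$ are $O(\delta)$, and

$$
|P|\operatorname{sgn}Z_k=e^{i\alpha}P\,(1+W)^{1/2}(1+\overline W)^{-1/2}.
$$

Expanding the binomial series gives

$$
|P|\operatorname{sgn}Z_k=e^{i\alpha}P+\tfrac12\big(H-e^{2i\alpha}(P/\overline P)\overline H\big)+R,
$$

where $\|R\|_*\le C\delta^2$ and $|R|\le C\delta|H|$ pointwise. Replacing $e^{2i\alpha}P/\overline P$ by $e^{i\pi/4}$ introduces an error with the same two bounds. Since $H$ is even, conjugating $H$ conjugates each coefficient. As $Y$ and $D$ are real linear combinations of $Z_1$ and $Z_2$, the formula for $\Pi_1z$ follows.

For $j\ne0$ the column $e^{i\alpha_*}p_j$ lies in the range of $\Lambda$. So $(\Pi_1z)_j=\Lambda z_j+O(\delta\delta_j)$, which gives the assertion about $w_j'$.

(ii) Let $y^{(m)}$ be the first component of $\Pi_mz$, and put

$$
T_m=\operatorname{Im}\sum_k(y_k^{(m)}-y_k)\,\overline{e^{i\alpha}p_k}.
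$$

The number $e^{-i\alpha}\sum_ky_k'\overline{p_k}$ equals $1+O(\delta)$ and has imaginary part $\lambda_0T_0+\lambda_1T_1$. Therefore

$$
\alpha'-\alpha=(1+O(\delta))(\lambda_0T_0+\lambda_1T_1). \tag{16}
$$

For nonzero complex numbers $\zeta,\zeta_0$,

$$
\operatorname{Im}\big[(|\zeta_0|\operatorname{sgn}\zeta-\zeta)\overline{\zeta_0}\big]=(|\zeta_0|-|\zeta|)\operatorname{Im}\big(\overline{\zeta_0}\operatorname{sgn}\zeta\big). \tag{17}
$$

Each factor on the right has modulus at most $|\zeta-\zeta_0|$. Since $y_k$ is the mean of the numbers $y_k\pm i^k\overline{d_k}$, column $k$ contributes at most $|h_k|^2$ to $|T_0|$. By (14), the columns $\pm j$ together contribute to $T_0$ the amount

$$
(-1)^j\delta_j^2\big[\Psi(\Phi_0w_j)-\Psi(w_j)\big]+O(\delta\delta_j^2). \tag{18}
$$

For $T_1$, apply (17) with $\zeta_0=e^{i\alpha}P$ and $\zeta=Z_k=\zeta_0+H$. Its right-hand side is $-\frac12\operatorname{Im}(e^{-i\pi/4}H^2)+O(\delta|H|^2)$. Write $S(y,d)=y^2+d^2$. By (4), Parseval's identity, and evenness,

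$$
T_1=-\tfrac12\sum_k\operatorname{Im}\big(e^{-i\pi/4}S(h_k)\big)+O(\delta\|h\|^2).
$$

This proves the bound on $|\alpha'-\alpha|$. In the coordinates (14), $h_j$ is $w_j-w_++O(\delta)$. Hence, up to $O(\delta\delta_j^2)$, the columns $\pm j$ contribute to $T_1$ the amount

$$
(-1)^j\delta_j^2\operatorname{Im}\big(e^{-i\pi/4}S(w_j-w_+)\big)=(-1)^j\delta_j^2\big[\tau(w_j)-\Psi(w_j)\big]. \tag{19}
$$

Finally, part (i) and $\Psi\circ\Phi_1=0$ give

$$
\Psi(w_j')-\Psi(w_j)=\lambda_0\big[\Psi(\Phi_0w_j)-\Psi(w_j)\big]-\lambda_1\Psi(w_j)+O(\delta).
$$

Combining this with (16), (18), and (19) yields (15). ∎

We now transport the norms of Lemma 3.3 to the columns. For $j\ne0$, let $|h_j|_{j,\nu}$ be $\delta_j$ times the norm, for the first family, of the image of $h_j$ under (14). For $j=0$, apply the norm for the second family directly to $h_0$. These norms are uniformly equivalent to the Euclidean norm. Given $\rho\in(0,1)$, call column $j$ *trapped at time $\nu$* if $|h_j^\nu|_{j,\nu}<\rho\delta_j$.

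LEMMA 3.7 (trapping). *There is $\vartheta_1<1$ such that the following holds if $\rho$ and then $\delta$ are small enough. If $z^\nu$ is controlled, there are numbers $0\le\tilde r_j\le C\delta\delta_j$ with $\|\tilde r\|\le C\delta\|h^\nu\|$ such that every column trapped at time $\nu$ satisfies*

$$
|h_j^{\nu+1}|_{j,\nu+1}\le\vartheta_1|h_j^\nu|_{j,\nu}+\tilde r_j \tag{20}
$$

*and is trapped at time $\nu+1$.*

*Proof.* By Lemma 3.6(i),

$$
h'=(1-\lambda_0-\lambda_1)h+\lambda_0(\Pi_0z-e^{i\alpha}p)+\lambda_1\Lambda h+\lambda_1r+(e^{i\alpha}-e^{i\alpha'})p .
$$

By Lemma 3.6, the last two terms obey the bounds required of $\tilde r$. In a trapped column, Taylor expansion of $\Pi_0$ at its fixed point $e^{i\alpha}p_j$ gives $\Theta h_j+O((\rho+\delta)|h_j|)$, with $\Theta$ acting in the coordinates of that column.

The definition of $\alpha$ gives $\operatorname{Im}\sum_k(y_k-e^{i\alpha}p_k)\overline{e^{i\alpha}p_k}=0$. So the component of $h_0$ along $\mathbf n$ is $O(\delta\|h\|)$, and it can be absorbed in $\tilde r_0$.

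What remains in each column is the corresponding map $A^\nu$ of Lemma 3.3. Thus (20) holds with the factor $\vartheta+C(\rho+\delta)\le\vartheta_1:=(1+\vartheta)/2$. The column remains trapped once $C\delta<(1-\vartheta_1)\rho$. ∎

We fix the constants in the following order. First take $\rho$ so small that, in addition, trapping of a column $j\ne0$ implies $|w_j-w_+|\le1/8$ whenever $\alpha\in I$ and $\delta$ is small. Next take $\rho'\le1/8$ so that, under the same conditions, $|w_j-w_+|\le\rho'$ implies trapping. Then take $\eta,\gamma,N_0$ from Lemma 3.5. All these constants depend only on $L$. Finally take $\delta$ small, so that in particular the error $O(\delta)$ in Lemma 3.6(i) is at most $\gamma$.

A starting point $z^0\in\mathcal H$ is *prepared* if $z_j^0=e^{i\alpha_*}p_j$ except in certain pairs of columns $\pm j\ne0$, called *armed*, where

$$
w_j^0=(\mathbf 1,t_j\mathbf f),\qquad|t_j|\le2\eta .
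$$

Infinitely many columns may be armed. For a prepared point $\alpha^0=\alpha_*+O(\delta^2)$, so all unarmed columns are trapped at time $0$. Induction with Lemmas 3.5–3.7 gives the following persistence property.

**(P)** *If $z^0$ is prepared and $\alpha^0,\dots,\alpha^n\in I$, then $z^0,\dots,z^n$ are controlled. During this time the unarmed columns are trapped, and the armed columns are $\gamma$-orbits to which Lemma 3.5 applies.*

LEMMA 3.8 (drift of the angle). *There is $\vartheta_2<1$, depending only on $L$, such that the following holds. Let $z^0$ be prepared, with $\alpha^\nu\in I$ for $\nu\le N$.*

(i) *Suppose all columns are trapped at time $N$. Up to and including the first time, if any, at which the angle leaves $I$, we have $\|h^\nu\|\le C\vartheta_2^{\nu-N}\|h^N\|$, and the total variation of the angle after time $N$ is at most $C\|h^N\|^2$.*

(ii) *Suppose $\alpha^\nu\in I$ for all $\nu$, the pair $\pm j$ is armed, and all other columns are trapped at time $N$. Put $B=\|h^N\|+\delta_j$. Then $\|h^\nu\|\le CB$ for $\nu\ge N$, and column $j$ has a finite exit time. If the exit is positive, then all columns are trapped from some time on, and*

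$$
(-1)^j(\alpha^{\nu_2}-\alpha^{\nu_1})\ge-CB^2\qquad(N\le\nu_1\le\nu_2). \tag{21}
$$

*Proof.* (i) Taking the $\ell^2$ norm in (20) gives a contraction with factor $\vartheta_1+C\delta\le\vartheta_2:=(1+\vartheta_1)/2$. Now sum the bounds $|\alpha^{\nu+1}-\alpha^\nu|\le C\|h^\nu\|^2$.

(ii) Let $g^\nu=\big(\sum_{k\ne\pm j}|h_k^\nu|_{k,\nu}^2\big)^{1/2}$. By (20), $g^{\nu+1}\le\vartheta_1g^\nu+C\delta(g^\nu+\delta_j)$. Hence

$$
g^\nu\le C\vartheta_2^{\nu-N}B+C\delta\delta_j\qquad(\nu\ge N),
$$

which gives $\|h^\nu\|\le CB$.

Let $\nu_*$ be the exit time of column $j$, and sum (15) between times $N\le\nu_1\le\nu_2\le\nu_*$. The terms in $\Psi$ telescope. The errors total at most $C\delta\delta_j^2(\nu_2-\nu_1)+CB^2$. For small $\delta$, Lemma 3.5(i) therefore gives

$$
(-1)^j(\alpha^{\nu_2}-\alpha^{\nu_1})\ge\frac{\delta_j^2}{16L^3}(\nu_2-\nu_1)-CB^2. \tag{22}
$$

The angles are bounded, so $\nu_*<\infty$.

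After a positive exit, all columns are trapped from time $\max\{N,\nu_*+N_0\}$ on. To obtain (21), use (22) before the exit, the bound $CB^2$ on each of the at most $N_0$ intermediate increments, and part (i) thereafter. ∎

**3.4. Steering.** Call an orbit *settled* if its starting point is prepared with finitely many armed columns, all columns are trapped from some time on, and the angles $\alpha^\nu$ and their limit $\alpha^\infty$ lie in $I$. By Lemma 3.8(i), such an orbit converges to $e^{i\alpha^\infty}p$. The constant orbit $e^{i\alpha_*}p$ is settled.

We now move the limit to any other angle in $I$, while barely changing a long initial segment of the orbit. The proof is a one-parameter shooting argument.

PROPOSITION 3.9 (moving the limit). *Let $(z^\nu)$ be settled, let $\alpha^\sharp\in I$, and let $\epsilon>0$. For every sufficiently large $N$, arming at most one further pair of columns of $z^0$ produces a settled orbit $(\tilde z^\nu)$ with limit angle $\alpha^\sharp$ such that*

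(i) *$\|\tilde z^\nu-z^\nu\|\le\epsilon$ and $|\tilde\alpha^\nu-\alpha^\nu|\le\epsilon$ for $\nu\le N$;*

(ii) *for $\nu\ge N$, we have $\|\tilde h^\nu\|\le\epsilon$, and $\tilde\alpha^\nu$ is within $\epsilon$ of the interval between $\alpha^\infty$ and $\alpha^\sharp$.*

*Proof.* If $\alpha^\sharp=\alpha^\infty$, keep the orbit. We treat $\alpha^\sharp>\alpha^\infty$ using an even column. The opposite case is identical with an odd column and reversed inequalities.

Decrease $\epsilon$ so that $I'=[\alpha^\infty-\epsilon,\alpha^\sharp+\epsilon]\subset I$. Let $B_0>0$ be sufficiently small in terms of $L$, $\epsilon$, and $\alpha^\sharp-\alpha^\infty$. Take $N\ge N_0$ so large that all columns are trapped at time $N$ and $\|h^N\|+|\alpha^N-\alpha^\infty|<B_0$.

For an unarmed even $j>0$ and $|t|\le2\eta$, let $z^\nu(t)$ be the orbit obtained by arming $\pm j$ with parameter $t$. Then $\|z^0(t)-z^0\|\le C\delta_j$. The iteration is continuous at the nondegenerate points $z^0,\dots,z^N$. We may therefore fix $j$ so large that $\delta_j<B_0$ and, for every $t$:

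- the estimates in (i) hold, and $\alpha^\nu(t)\in I$ for $\nu\le N$;
- the finitely many previously armed columns are trapped at time $N$;
- $\|h^N(t)\|+|\alpha^N(t)-\alpha^\infty|<B_0$.

By (P), all columns other than $\pm j$ are then trapped at time $N$.

Let $\mathcal T\subset[-2\eta,2\eta]$ be the set of $t$ for which the orbit is settled. We claim that $\mathcal T$ is relatively open and that the limit angle $\alpha^\infty(t)$ is continuous on it. Given $t_0\in\mathcal T$, choose a time at which all columns are trapped, the deviation is as small as we wish, and the angle is as near its limit as we wish. For $t$ near $t_0$ the angles stay in $I$ up to that time. The three properties also persist, by continuity for the finitely many armed columns and by (P) for the others. Lemma 3.8(i) now proves the claim.

For $t=2\eta$, column $j$ exits positively at time $0$ and is trapped at time $N$. By Lemma 3.8(i), $2\eta\in\mathcal T$ and $\alpha^\infty(2\eta)<\alpha^\sharp$. A column that exits negatively has $\mathbf f\cdot b<0$ from then on, which excludes trapping. Hence $-2\eta\notin\mathcal T$. For the same reason, and by Lemma 3.8(ii), every $t\in\mathcal T$ has a positive exit. For such $t$ that lemma gives

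$$
\|h^\nu(t)\|\le CB_0,\qquad\alpha^N(t)-CB_0^2\le\alpha^\nu(t)\le\alpha^\infty(t)+CB_0^2\qquad(\nu\ge N). \tag{23}
$$

If $\alpha^\infty(t)=\alpha^\sharp$ for some $t\in\mathcal T$, then (23) gives (ii), and we are done.

Suppose not. Let $(t_*,2\eta]$ be the component of $\mathcal T$ containing $2\eta$, so that $t_*\notin\mathcal T$. On this component $\alpha^\infty(t)<\alpha^\sharp$, and (23) gives $\alpha^\nu(t)\in I'$ for $\nu\ge N$.

Let $t\downarrow t_*$. By induction on $\nu$, using (P) and continuity at controlled points, $z^\nu(t_*)$ is controlled and is the limit of $z^\nu(t)$. Its angle lies in $I'$ for $\nu\ge N$. By Lemma 3.8(ii), column $j$ of this orbit exits at a finite time.

If the exit is positive, then the orbit is settled, contrary to $t_*\notin\mathcal T$. If it is negative, then $\mathbf f\cdot b<-\eta$ at that time also for $t$ slightly larger than $t_*$. By Lemma 3.5(ii), those orbits exit negatively too, contrary to $t\in\mathcal T$. This contradiction completes the proof. ∎

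**3.5. Application to phase retrieval.** It remains to apply Proposition 3.9 infinitely often, in different blocks.

*Proof of Theorem 3.1.* Choose $l_0\ge2$ so that sections 3.3 and 3.4 apply with $\delta=1/l$ for all $l\ge l_0$. Let $\mathcal C$ be the set of real sequences $\boldsymbol\alpha=(\alpha_l)_{l\ge1}$ with

$$
\alpha_l=\alpha_*\quad(l<l_0),\qquad|\alpha_l-\alpha_*|\le\frac1{2l}\quad(l\ge l_0).
$$

With the metric $\varrho(\boldsymbol\alpha,\boldsymbol\alpha')=\sum_l\|E_l\|\,|\alpha_l-\alpha_l'|$, this is a Hilbert cube. Every compact metric space embeds in it, so we may assume $K\subset\mathcal C$.

The map

$$
U(\boldsymbol\alpha)=\sum_lE_l\big(e^{i\alpha_l}p^{[l]}\big)
$$

is Lipschitz and injective. By Lemma 2.2, it is a homeomorphism of $\mathcal C$ onto a subset of $\mathbb Q_0\cap\mathbb Q_1$. All its values have the same nonzero component in block $1$, so no two distinct values differ by a constant factor.

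We first choose an itinerary in $\mathcal C$. Since $K$ is compact and connected, for each $k$ it contains a finite $1/k$-dense chain with steps at most $1/k$ that begins and ends at a fixed point of $K$. Concatenate these chains. In the $n$th point of the resulting sequence, reset all coordinates with $l>n$ to $\alpha_*$. Prepend the center $(\alpha_*,\alpha_*,\dots)$, and interpolate between consecutive points by changing one coordinate at a time. We obtain a sequence $(\boldsymbol\alpha^n)_{n\ge0}$ that starts at the center, has cluster set $K$, and satisfies $\varrho(\boldsymbol\alpha^{n-1},\boldsymbol\alpha^n)\to0$. Its $n$th step changes at most one coordinate $l(n)\ge l_0$.

At stage $0$, give each block its constant orbit $e^{i\alpha_*}p^{[l]}$. At stage $n\ge1$, modify the orbit in block $l(n)$ by Proposition 3.9. Use as target the $l(n)$th coordinate of $\boldsymbol\alpha^n$, a time $N_n>N_{n-1}$, and the tolerance

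$$
\epsilon_n=2^{-n-2}\min\{\epsilon,1/l(n)\}.
$$

After stage $n$, the limit angles are the coordinates of $\boldsymbol\alpha^n$. Let $u_n^\nu$ be the sum of the images under the maps $E_l$ of the $\nu$th iterates at that stage. Proposition 3.9 gives

$$
\|u_n^\nu-u_{n-1}^\nu\|\le\epsilon_n\qquad(\nu\le N_n), \tag{24}
$$

$$
\|u_n^\nu-U(\boldsymbol\alpha^n)\|\le C\big(\epsilon_n+\varrho(\boldsymbol\alpha^{n-1},\boldsymbol\alpha^n)\big)\qquad(\nu\ge N_n). \tag{25}
$$

The tolerances used in block $l$ sum to at most $1/(4l)$. So at every stage and every time, the angle in that block is within $3/(4l)$ of $\alpha_*$.

In each block $l\ge l_0$ the starting points converge to a prepared point, since no column is changed twice. By induction on $\nu$, the $\nu$th iterate from this point is the limit of the $\nu$th iterates of the stages and is controlled. Here we use continuity at controlled points, the bound $3/(4l)$, and (P). The blocks $l<l_0$ are constant and nondegenerate.

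Let $u^\nu$ be the sum of the images of these limiting orbits. The orbits are uniformly bounded, so $u^\nu=\lim_nu_n^\nu$. By Lemma 2.2, $(u^\nu)$ satisfies (3) with single-valued projections, which is (i). By (24), $\|u^0-u_*\|\le\sum_n\epsilon_n<\epsilon$.

Finally, (24) and (25) give

$$
\max_{N_n\le\nu\le N_{n+1}}\|u^\nu-U(\boldsymbol\alpha^n)\|\le\sum_{k>n}\epsilon_k+C\big(\epsilon_n+\varrho(\boldsymbol\alpha^{n-1},\boldsymbol\alpha^n)\big)\longrightarrow0 .
$$

Since each $U(\boldsymbol\alpha^n)$ is a solution, $J(u^\nu)\to0$. The sequences $(u^\nu)$ and $(U(\boldsymbol\alpha^n))$ have the same cluster set, namely $U(K)$. This proves (ii) and (iii). ∎

## 4. Concluding remarks.

The amplitudes (11) decay rapidly but have unbounded support. This cannot be avoided, as follows from the classical description of phase ambiguities by zeros of entire functions [15].

PROPOSITION 4.1 (bounded apertures). *Suppose $\psi_0$ or $\psi_1$ vanishes outside a bounded set. Then any two points of a connected subset of $\mathbb Q_0\cap\mathbb Q_1$ differ by a constant phase factor. Consequently, every sequence as in Proposition 3.2 converges up to constant phase factors.*

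*Proof.* By symmetry, assume $\psi_0$ has bounded support and is nonzero. Let $\mathcal S\subset\mathbb Q_0\cap\mathbb Q_1$ be nonempty and connected. Then $\psi_1$ has a continuous representative, which is positive on some open disc $\Omega$.

Fix $\xi\in\Omega$ and a direction $\xi'$. For $u\in\mathcal S$, the function $F_u(t)=\hat u(\xi+t\xi')$ is entire of exponential type. It depends continuously on $u$, uniformly on compact sets. The product $F_u(t)\overline{F_u(\bar t)}$ is independent of $u$ and is not identically zero. So the zeros of all the $F_u$ lie in one discrete set. By Hurwitz's theorem, the multiplicity at each point of that set is locally constant in $u$, hence constant on $\mathcal S$.

For $u,u'\in\mathcal S$, Hadamard's factorization theorem now shows that $F_{u'}/F_u$ is the exponential of an affine function. Write $\widehat{u'}=e^{i\chi}\hat u$ on $\Omega$, with $\chi$ real and smooth. Then $\chi$ is affine along every segment, so it is affine. By analyticity, $u'$ is a constant phase factor times a translate of $u$. Since $|u'|=|u|$ is nonzero and has bounded support, the translation is trivial. The last assertion follows from Proposition 3.2. ∎

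Smooth gradient flows can spiral toward a circle of minimizers when the objective is designed for that purpose [13]. In Theorem 3.1 the objective is the standard error (2), and only the measured amplitudes and the starting point are chosen. The divergence does not come from multivalued projections, from noise, or from a lack of compactness. A convergence theorem for (3) in $L^2$ therefore needs a hypothesis beyond consistency, Schwartz regularity of the data, and closeness of the starting point to a solution. Our proof does not cover over-relaxed schedules, and it leaves open whether divergence with $J(u^\nu)\to0$ can occur from an open set of starting points.
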